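# Lower bounds for the expected regret risk of classification in log-concave exponential families of growing dimension

Claude

*Autonomous unpublished manuscript*

Consider two populations $\Omega_1,\Omega_2$ with known positive prior probabilities $\pi_1,\pi_2$. In $\Omega_i$ the feature vector $X\in R^m$ has distribution $P_i$ with density $p_i(x)=p(x;\theta_i)$ from the exponential family
$$p(x;\theta)=h(x)\exp\{\theta'x-\psi(\theta)\},\qquad \theta\in\Theta=\{\psi<\infty\}.$$
The known function $h$ is assumed to be log-concave. Examples are normal vectors with known covariance, independent gamma variables with known shapes at least one, restrictions of these to convex sets, and exponential tilts of the uniform distribution on a convex body. The coordinates of $X$ need not be independent.

Correct decisions cost nothing, and $l_i>0$ is $\pi_i$ times the cost of misallocating an individual from $\Omega_i$. A rule $d$ has risk $R(d)=l_1P_1(d=2)+l_2P_2(d=1)$. The Bayes rule follows the sign of $G=l_1p_1-l_2p_2$ and has risk $R_B=\int\min(l_1p_1,l_2p_2)\,dx$.

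The training sample $T$ contains $M_i$ labelled observations from $\Omega_i$. Under separate sampling (SS) the sizes $M_i=N_i$ are fixed. Under double inverse sampling (DIS) one draws from the mixture until $M_1\ge k_1$ and $M_2\ge k_2$, and we put
$$N_i=\pi_i\max(k_1/\pi_1,\,k_2/\pi_2).$$
The plug-in rule substitutes the maximum likelihood estimates $\hat\theta_i$ into the Bayes rule. The expected regret of a sample-based rule is $ERR(d)=E_TR(d)-R_B$. Without an argument, $ERR$ refers to the plug-in rule.

Dučinskas [1] found the leading term of $ERR$ under DIS in fixed dimension, and proposed using it to design training samples in exponential families. Our purpose is to determine how far this result can be improved for log-concave $h$, when $m\to\infty$ and the Bayes risk stays away from its extreme values. There are three answers.

1. Unequal allocation reduces the leading term under SS by a fraction $O(1/m)$ at most. An example attains our bound to within a factor of two.
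2. In every such family, the leading term is asymptotically correct for all these pairs of populations if and only if $m=o(k_i)$. We find the formula that replaces it for $m=O(k_i)$.
3. For $m=o(k_i)$, no rule improves the leading term in the local minimax sense. For $m$ proportional to $k_i$, we find the exact minimax regret over pairs with a nearly normal log-likelihood ratio. Both lower bounds cover adaptive sampling schemes.

For normal populations, asymptotics with dimension proportional to sample size go back to Deev and Raudys (see [3], [4]). The closest earlier work is that of Meshalkin and Serdobolskii [5], who obtained such limits for feature vectors made of many independent blocks. The limiting expression in (6) below belongs to this classical theory. Here no independence is assumed, and formula (4) allows a non-normal log-likelihood ratio and has vanishing relative error. Allocation for gamma populations was studied in [2], and estimation in exponential families of growing dimension in [6].

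Several tools come from convex geometry. Lemma 2 is known in substance [7], [8], [9]. The bound on the derivative of the log-determinant of the covariance follows [10]. The argument with two independent test points is that of Diaconis and Freedman [11].

We use the following notation. Let $\mu_i=\nabla\psi(\theta_i)$, and let $\Sigma_i=\nabla^2\psi(\theta_i)$ be the Fisher information. Put
$$|u|_\theta^2=u'\nabla^2\psi(\theta)u,\qquad z_i=\Sigma_i^{-1/2}(x-\mu_i),\qquad \psi_i(\zeta)=\ln E_ie^{\zeta'z_i}.$$
The function $L=\ln(l_1p_1/l_2p_2)$ is affine. Denote its density under $P_i$ by $f_i$, and set
$$g=l_1f_1(0)=l_2f_2(0),\qquad w(y)=|l_1f_1(y)-l_2f_2(y)|=l_1f_1(y)|1-e^{-y}|.$$
The conditional law $Q_y$ of $X$ given $L=y$ is the same under $P_1$ and $P_2$. The Bayes risk for $N(0,1)$ against $N(\sqrt s,1)$, with weights $l_1,l_2$, is denoted by $B(s)$. A vector is isotropic if it has mean zero and covariance $I$.

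We consider sequences of problems with $m\to\infty$ and fixed $\pi_i,l_i$. The conditions R are:

a) for each $m$ the function $h$ is log-concave;

b) $c_0\le R_B\le\min(l_1,l_2)-c_0$ for a constant $c_0>0$.

The letters $c,C$ denote positive constants independent of $m$.

**THEOREM 1** ([1]). *For a fixed family satisfying the regularity conditions of [1], under DIS with $k_1\to\infty$ and $k_1/k_2\to\lambda\in(0,\infty)$,*
$$ERR=\frac12\sum_{i=1}^2\frac{a_i}{N_i}+o(k_1^{-1}),\qquad a_i=l_i^2\int_{G=0}\frac{\nabla_\theta p_i'\,\Sigma_i^{-1}\nabla_\theta p_i}{|\nabla_xG|}\,dS.\tag{1}$$
*The leading term under SS has the same form.*

On the Bayes boundary $|\nabla_xG|=l_ip_i|\nabla L|$. Hence in our families $a_i=g\,E_{Q_0}|z_i|^2$.

**THEOREM 2.** *Assume R, and let $D$ be the length of the segment $[\theta_1,\theta_2]$ in the metric $|\cdot|_\theta$. Then $c\le D\le C$ and*
$$a_i=g\,\big(m+O(\sqrt m)\big),\qquad a_1-a_2=g\Big(\ln\frac{\det\Sigma_2}{\det\Sigma_1}+O(\ln m)\Big).\tag{2}$$
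*The relative gain of the best allocation over equal allocation satisfies*
$$1-\frac{\min_{0<t<1}\{a_1/t+a_2/(1-t)\}}{2a_1+2a_2}\le(1+o(1))\frac{D^2}{2m}.\tag{3}$$
*For every $D>0$ there are populations with independent exponential coordinates, satisfying R, for which this gain is $(1+o(1))D^2/(4m)$.*

**THEOREM 3.** *Assume R. Use DIS with $k_1/k_2\to\lambda\in(0,\infty)$, or SS with $c\le N_1/N_2\le C$. Suppose that $\gamma_i=m/N_i$ are bounded. Put $\gamma=\gamma_1+\gamma_2$ and let $Z\sim N((\gamma_2-\gamma_1)/2,\gamma)$. Then*
$$ERR=(1+o(1))\int w(y)\,P\{y(y+Z)<0\}\,dy.\tag{4}$$
*If $\gamma\to0$, then $ERR\sim g\gamma/2\sim\frac12\sum a_i/N_i$.*

For the lower bounds we allow any scheme which at each step, using past data and independent randomization, either stops or draws a labelled individual from $\Omega_1$, $\Omega_2$ or the mixture. Say that a sequence of schemes has *level* $\gamma$ if, with probability tending to one uniformly in the parameters,
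$$M_1+M_2\le Cm/\gamma,\qquad m/M_1+m/M_2\ge(1-o(1))\gamma.$$
The schemes of Theorem 3 have level $\gamma_1+\gamma_2$. Every scheme with at most $n$ observations has level $4m/n$.

**THEOREM 4.** *Assume a), and take schemes of level $\gamma$.*

*(i) Let $\gamma\to0$. Let the pair $(\theta_1^0,\theta_2^0)$ satisfy b), and evaluate $g$ there. Let $\mathcal U$ consist of the pairs with $|\theta_i-\theta_i^0|_{\theta_i^0}\le\rho$, where $\rho\to0$ and $\rho^2/\gamma\to\infty$. Then*
$$\inf_d\sup_{\mathcal U}ERR(d)\ge(1-o(1))\,g\gamma/2.\tag{5}$$

*(ii) Let $\gamma$ have a finite positive limit, also denoted by $\gamma$, and fix $\Delta>0$. Let $\mathcal N(\varepsilon)$ consist of the pairs for which the laws of $\ln(p_1/p_2)$ under $P_1,P_2$ are within Kolmogorov distance $\varepsilon$ of $N(\pm\Delta^2/2,\Delta^2)$. For every $\varepsilon>0$ this set is eventually nonempty, and*
$$\liminf_{m\to\infty}\ \inf_d\sup_{\mathcal N(\varepsilon)}ERR(d)\ge B\Big(\frac{\Delta^4}{\Delta^2+\gamma}\Big)-B(\Delta^2).\tag{6}$$

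*For the schemes of Theorem 3, with $\gamma=\gamma_1+\gamma_2$, the plug-in rule attains (5). A plug-in rule with a modified threshold attains (6) when $m\to\infty$ and then $\varepsilon\to0$.*

**COROLLARY.** *Fix any sequence of families satisfying a). Use DIS with $k_1/k_2\to\lambda\in(0,\infty)$ and $m/k_1\to\beta\in[0,\infty]$. The relation $ERR\sim\frac12\sum a_i/N_i$ holds for all sequences of pairs satisfying b), for every $c_0$, if and only if $\beta=0$.*

The proofs use the following known facts. Put $\kappa=\sqrt{\ln m}$.

**(F1)** Marginals of log-concave functions are log-concave. A log-concave density on the line with standard deviation $s$ is at most $C/s$ (see [12]).

**(F2)** If $F$ is a polynomial of degree at most two, $Q$ is log-concave and $Q(|F|\le t)\ge1/2$, then $\|F\|_{L^4(Q)}\le Ct$ [13].

**(F3)** A log-concave vector in $R^m$ satisfies $\operatorname{Var}F(X)\le C\kappa^2\|\operatorname{Cov}X\|\,E|\nabla F(X)|^2$ for smooth $F$ [14].

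**(F4)** An isotropic log-concave vector satisfies $\operatorname{Var}|X|^2\le8m$. This result, from the preprint [15], is used only in Theorem 2.

**(F5)** If $q$ is a normal density with covariance at most $\tau I$, then the quadratic Wasserstein distance satisfies $W_2^2(p,q)\le\tau^2\int|\nabla\ln(p/q)|^2p$. This combines the inequalities of Gross and Talagrand (see [16]).

The set $\Theta$ is open, because integrable log-concave functions decay exponentially. Thus $\nabla\psi$ maps $\Theta$ bijectively onto the interior of the support, and $\hat\theta_i$ exists almost surely. The inverse map is $\nabla\psi^*$, where $\psi^*$ is the convex conjugate. Both gradients tend to infinity in norm at boundary points of their open domains [17].

The first lemma transfers concentration from a population to individual hyperplanes near the Bayes boundary.

**LEMMA 1.** *Under R, we have $c\le\operatorname{Var}_\theta L\le C$ for $\theta\in[\theta_1,\theta_2]$. There is $b>0$ such that on $[-b,b]$ we have $c\le f_i\le C$ and $\ln f_i$ is $C$-Lipschitz. Let $\mathcal Q$ consist of $P_1$, $P_2$ and the $Q_y$ with $|y|\le b/2$. For every convex polynomial $F$ of degree at most two,*
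$$\|F-E_iF\|_{L^4(Q)}\le C(\operatorname{Var}_iF)^{1/2},\qquad Q\in\mathcal Q,\quad i=1,2.$$

*Proof.* The set $\{|L|>t\}$ contributes at most $(l_1+l_2)e^{-t}$ to $R_B$. Hence $\int_{|L|\le C}\min(p_1,p_2)\ge c$. On the segment, Hölder's inequality gives $p(\cdot\,;\theta)\ge\min(p_1,p_2)$, so $P_\theta(|L|\le C)\ge c$. By (F1), $\operatorname{Var}_\theta L\le C$, and therefore $E_\theta L^2\le C$.

Next, $l_1E_1(1-e^{-L})^+=l_1-R_B\ge c_0$. This gives $P_1(2b<L<C)\ge c$ for a small $b$. Similarly $P_2(-C<L<-2b)\ge c$. The densities $p_1,p_2$ are comparable on these sets, so both bounds hold on the whole segment. It follows that $\operatorname{Var}_\theta L\ge c$ and $f_i\le C$. Log-concavity gives $f_i\ge c$ on $[-2b,2b]$, and then the Lipschitz bound on $[-b,b]$.

Normalize $E_iF=0$ and $\operatorname{Var}_iF=1$. By (F2) it suffices to prove $Q(|F|\le C)\ge1/2$. For $Q=P_j$ this follows from
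$$P_j(|F|>r)\le P_j(|L|>t)+Ce^t/r^2.$$

For the hyperplanes, the function $u(y,r)=f_i(y)Q_y(F\le r)$ is jointly log-concave by (F1), since $\{(x,r):F(x)\le r\}$ is convex. Fix a small $\eta>0$. By Chebyshev's inequality there is a constant $r_1$ such that every interval of length $\eta$ in $[-b,b]$ contains a point $y$ with $Q_y(F\le r_1)\ge0.9$. Using such points on both sides of a given $y$, we obtain
$$Q_y(F\le r_1)\ge0.9e^{-C\eta}\ge3/4,\qquad |y|\le b/2.$$

Suppose also that $Q_y(F\le-r)\ge1/4$ for some $r\ge2r_1$. Choose $y'\in[-b/2,b/2]$ with $|y'-y|=b/2$. Then $u\ge c$ on the segment from $(y,-r)$ to $(y',r_1)$. On its first half the second coordinate is at most $-r/4$. Integration over the first coordinate gives $P_i(F\le-r/4)\ge c$, so $r\le C$ by Chebyshev's inequality. Thus $Q_y(|F|\le C)\ge1/2$. ∎

Together with (F3), the lemma gives, for $Q\in\mathcal Q$ and $u\in R^m$,
$$E_Q|u'z_i|^4\le C|u|^4,\qquad \big\|\,|z_i|^2-m\,\big\|_{L^4(Q)}\le C\kappa\sqrt m.\tag{7}$$

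**LEMMA 2.** *Let $\varphi$ be $\psi$ or $\psi^*$, and put $H=\nabla^2\varphi$ and $|u|_x^2=u'H(x)u$. The operator and Hilbert–Schmidt norms of $A=H^{-1/2}(\partial_uH)H^{-1/2}$ at $x$ satisfy*
$$\|A\|\le C|u|_x,\qquad \|A\|_{HS}\le C\kappa|u|_x.$$
*If a segment $[x,y]$ has bounded length in this metric, then $cH(x)\le H(y)\le CH(x)$ and*
$$\|H(x)^{-1/2}H(y)H(x)^{-1/2}-I\|_{HS}\le C\kappa.$$
*There is an absolute $r_0>0$ such that, if $|u|_x\le r_0$, then $x+u$ lies in the domain and $H(x)/2\le H(x+u)\le2H(x)$.*

*Proof.* After an affine change of variables, $H(x)=I$ and $A=\pm E(u'X)XX'$ for an isotropic log-concave $X$. The minus sign corresponds to $\psi^*$. The operator bound follows from (F2). By (F3),
$$\|A\|_{HS}^2=|E(u'X)(X'AX)|\le|u|\,(\operatorname{Var}X'AX)^{1/2}\le C\kappa|u|\,\|A\|_{HS}.$$
Integration gives the assertion about segments.

Along $x+tu$, the norm $s(t)=|u|_{x+tu}$ obeys $|s'|\le Cs^2$. For small $r_0$, the Hessian therefore changes by a factor at most two on $0\le t\le1$, as long as the segment stays in the domain. The gradient remains bounded, so the boundary is not reached. ∎

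Next we show that both functions are nearly quadratic along a random displacement of any bounded length.

**LEMMA 3.** *Normalize $\varphi$ in Lemma 2 so that $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $H(0)=I$. Let $S$ have covariance $s^2I/m$, with $s\le C$. Suppose that $S$ is centred normal, or is the mean of independent copies of an isotropic log-concave vector. Then, with probability tending to one, $S$ lies in the domain and $H(S)\le CI$. Moreover,*
$$\nabla\varphi(S)=S+o_P(s),\qquad \varphi(S)=s^2/2+o_P(s^2),\qquad |S|^2=s^2+o_P(s^2).$$

*Proof.* The last relation follows from (F3). Split $S$ into a bounded number of independent centred log-concave summands $\eta_j$, with covariances $s_j^2I/m$ and $s_j\le r_0/2$. We prove by induction that each partial sum $x$ lies in the domain and satisfies
$$cI\le H(x)\le CI,\qquad\|H(x)-I\|_{HS}\le C\kappa\tag{8}$$
with probability tending to one, and that
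$$\nabla\varphi(x)-x=o_P(s),\qquad\varphi(x)-|x|^2/2=o_P(s^2).\tag{9}$$
The constants may grow at each of the boundedly many steps.

Fix $x$ satisfying (8), and let $\eta=\eta_j$ be the next summand. Since $\operatorname{tr}H(x)=m+O(\kappa\sqrt m)$, (F3) gives $|\eta|_x/s_j\to1$ in probability. Condition on $|\eta|_x\le2s_j$. The law of $\eta$ remains log-concave, and its second moment matrix is at most $2s^2I/m$. By Lemma 2, (8) holds with new constants at $x+t\eta$ for $0\le t\le1$.

Put $R_t=\nabla\varphi(x+t\eta)-\nabla\varphi(x)-t\eta$. Its Jacobian in $\eta$ has Hilbert–Schmidt norm at most $C\kappa$. Applying (F3) to each coordinate gives
$$E|R_t-ER_t|^2\le C\kappa^4s^2/m.$$

To bound the mean, fix a unit vector $u$ and put $Y=(H(x+t\eta)-I)u$. Then $|Y|\le C$, and the Jacobian of $Y$ is $t\,\partial_uH(x+t\eta)$. Lemma 2 and (F3) give $E|Y-EY|^2\le C\kappa^4s^2/m$. Also $|E\eta|\le Cs/\sqrt m$. Therefore
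$$\Big|\frac d{dt}u'ER_t\Big|=\big|E(Y-EY)'\eta+(EY)'E\eta\big|\le C\kappa^2s/\sqrt m.$$
Thus $\sup_tE|R_t|^2=o(s^2)$.

On passing from $x$ to $x+\eta$, the two expressions in (9) change by $R_1$ and by $\eta'(\nabla\varphi(x)-x)+\int_0^1\eta'R_t\,dt$. This completes the induction. ∎

*Proof of Theorem 2.* Since $|\theta_1-\theta_2|_\theta^2=\operatorname{Var}_\theta L$, Lemma 1 bounds $D$. Lemma 1 with $F=|z_i|^2$ and (F4) give the first formula in (2).

Choose coordinates with $\mu_1=0$ and $\Sigma_1=I$. By (7), $|\mu_2|\le C$. By Lemma 2, the eigenvalues of $\Sigma_2$ lie in $[c,C]$, and $A=I-\Sigma_2^{-1}$ has $\|A\|_{HS}\le C\kappa$. Now
$$|z_1|^2-|z_2|^2=x'Ax+2\mu_2'\Sigma_2^{-1}x-\mu_2'\Sigma_2^{-1}\mu_2.$$
Split $A$ into its positive and negative parts. The two resulting quadratic forms are convex and have $P_1$-variance $O(\kappa^4)$, by (F3). Lemma 1 therefore gives
$$(a_1-a_2)/g=\operatorname{tr}A+O(\kappa^2).$$
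Since $1-1/t=\ln t+O((t-1)^2)$ on $[c,C]$, we have $\operatorname{tr}A=\ln\det\Sigma_2+O(\kappa^2)$. This proves (2).

The derivative of $\ln\det\nabla^2\psi(\theta)$ in direction $u$ is $\operatorname{Cov}_\theta(|z|^2,u'X)$, where $z$ is $X$ standardized under $\theta$. By (F4), its absolute value is at most $\sqrt{8m}\,|u|_\theta$. Hence $|a_1-a_2|\le g(D\sqrt{8m}+O(\ln m))$. The left side of (3) equals
$$\frac{(\sqrt{a_1}-\sqrt{a_2})^2}{2(a_1+a_2)}=(1+o(1))\frac{(a_1-a_2)^2}{16g^2m^2},$$
and (3) follows.

For the example, let $h$ be the indicator of the positive orthant, $\theta_1=-(1,\dots,1)'$ and $\theta_2=e^{-D/\sqrt m}\theta_1$. The segment has length $D$. By the central limit theorem $R_B\to B(D^2)$, so R holds. Here $\ln(\det\Sigma_2/\det\Sigma_1)=2D\sqrt m$, which gives the stated gain. ∎

*Proof of Theorem 3.* Put $\sigma=\sqrt\gamma$. First take deterministic sample sizes $n_i\sim N_i$. Let $S_i$ be the mean of $z_i$ over the sample from $\Omega_i$, and let $\hat\zeta_i=\nabla\psi_i^*(S_i)$. The plug-in rule follows the sign of $L+e$, where $e=e_1-e_2$ and
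$$e_i=\hat\zeta_i'z_i-\psi_i(\hat\zeta_i),\qquad\psi_i(\hat\zeta_i)=\hat\zeta_i'S_i-\psi_i^*(S_i).$$

Let $X$ be independent of $T$, with any sequence of laws $Q\in\mathcal Q$. Lemma 3 and (7) give
$$e_i=S_i'z_i-\gamma_i/2+o_P(\sigma).$$
Given $X$, the variables $S_1'z_1$ and $S_2'z_2$ are independent. Each is a mean of $n_i$ independent terms of variance $|z_i|^2$, with bounded standardized third absolute moments by (F2). The Berry–Esseen theorem and (7) yield
$$\sup_t|P(e\le t\mid X)-P(Z\le t)|\to0\quad\text{in $Q$-probability}.\tag{10}$$

We may pass to subsequences on which $\sigma$ converges. If the limit is positive, integrate (10) against $|G|\le l_1p_1+l_2p_2$. This proves (4) with absolute error $o(1)$. By Lemma 1 the integral in (4) is bounded below, so the relative error is also $o(1)$.

Suppose that $\sigma\to0$. By (F2), $E|S_i|^4\le C\sigma^4$. When $|S_i|\le r_0$, Lemma 2 gives $|\hat\zeta_i|\le2|S_i|$ and $0\le\psi_i(\hat\zeta_i)\le2|S_i|^2$. With (7), this shows that under every $Q\in\mathcal Q$
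$$P(|e|\ge t)\le C\sigma^4/t^4,\qquad0<t\le b.\tag{11}$$
Applying (11) under $P_1$ and $P_2$, we see that the region $|L|>b/2$ contributes $O(\sigma^4)$ to the regret.

On the remaining region, condition on $L=\sigma t$. By Lemma 1, $w(\sigma t)/\sigma$ is at most $C|t|$ and equals $g|t|+o(1)$. Using (10) for $Q_{\sigma t}$, and (11) for domination, we obtain
$$ERR/\sigma^2=g\int|t|\,\Phi(-|t|)\,dt+o(1)=g/2+o(1),$$
where $\Phi$ is the standard normal distribution function. The same computation applies to the integral in (4). Also $a_i\sim gm$ by (7).

Under DIS, conditioning on the labels gives independent samples of sizes $M_i\ge k_i\ge cN_i$. For all such sizes the conditional regret is at most $C\gamma$. Indeed, (11) still holds if $\sigma\to0$, and the regret is bounded in the other case. The law of large numbers gives $M_i/N_i\to1$ in probability. Bounded convergence completes the proof. ∎

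*Proof of Theorem 4.* We construct a prior, show that its posterior is nearly normal under any scheme of level $\gamma$, and bound the Bayes regret.

Fix $K>0$ and put $v=(1,-1)'$. In case (i), take $\sigma=\sqrt\gamma$ and $V=KI_2$. In case (ii), choose any $\theta_1^0=\theta_2^0\in\Theta$ and take
$$\sigma=1,\qquad V=K\mathbf 1\mathbf 1'+\tfrac14\Delta^2vv',\qquad \mathbf 1=(1,1)'.$$
In the proofs of the lower bounds, $\Sigma_i,z_i,\psi_i,f_i,Q_y$ refer to the centre $(\theta_1^0,\theta_2^0)$. Write $\theta_i=\theta_i^0+\Sigma_i^{-1/2}\zeta_i$, so that
$$p(x;\theta_i)=p(x;\theta_i^0)\exp\{\zeta_i'z_i-\psi_i(\zeta_i)\}.$$

Start with the law $N(0,\sigma^2V\otimes I/m)$ for $\zeta=(\zeta_1,\zeta_2)$. By Lemma 3 there are numbers $\delta\to0$, with $\delta\ge m^{-1/2}$, and sets $\mathcal G$ of probability tending to one on which
$$|\zeta_i|\le C\sigma,\qquad\nabla^2\psi_i(\zeta_i)\le CI,\qquad|\nabla\psi_i(\zeta_i)-\zeta_i|\le\delta\sigma.$$
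Put $\chi(\zeta)=(1-\operatorname{dist}(\zeta,\mathcal G)/(\delta\sigma))^+$. Let the prior $\nu$ have density proportional to $\chi^2$ times the normal density.

The total variation distance between $\nu$ and the normal law tends to zero. By Lemma 2, $\nu$ is supported on admissible parameters, where $|\nabla\psi_i(\zeta_i)-\zeta_i|\le C\delta\sigma$. In case (i) its support eventually lies in $\mathcal U$. Also
$$E_\nu|\nabla\ln\chi^2|^2\le C/(\delta\sigma)^2.$$

For any scheme, the likelihood is proportional to $\exp\sum_iM_i\{\zeta_i'S_i-\psi_i(\zeta_i)\}$. Replacing $\chi$ by $1$ and $\psi_i$ by $|\cdot|^2/2$ turns the posterior density $p_T$ into a normal density $q_T$. Denote its mean by $\bar\zeta$. Its covariance is $\sigma^2\Pi\otimes I/m$, where
$$\Pi=\big(V^{-1}+\sigma^2\operatorname{diag}(M_1,M_2)/m\big)^{-1}\le V.$$
The $i$-th block of $\nabla\ln(p_T/q_T)$ is $\nabla_i\ln\chi^2-M_i(\nabla\psi_i(\zeta_i)-\zeta_i)$. Hence (F5) gives
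$$E\big[W_2^2(p_T,q_T);\ M_1+M_2\le Cm/\gamma\big]\le C\sigma^2\{(m\delta)^{-2}+\delta^2\}=o(\sigma^2).$$
On an enlarged probability space we can therefore write $\zeta=\bar\zeta+\eta+r$, where $|r|=o_P(\sigma)$ and, given $T$, $\eta\sim N(0,\sigma^2\Pi\otimes I/m)$.

Draw an independent test point $X$. In case (i) its law is $Q_{\sigma t}$, with $t$ fixed. In case (ii) its law is that of the centre. Define two-dimensional vectors by
$$U_i=\zeta_i'z_i/\sigma,\qquad\bar U_i=\bar\zeta_i'z_i/\sigma.$$
By (7) or (F3), the second moment matrices of $z_i$ are bounded and $|z_i|^2/m\to1$ in probability. In case (i) the matrices $V,\Pi$ are diagonal, and in case (ii) $z_1=z_2$. In both cases it follows that
$$U=\bar U+\Pi^{1/2}\xi+o_P(1),\tag{12}$$
where $\xi\sim N(0,I_2)$ is independent of $(T,X)$ and of the decision $d(X)$.

Take an independent copy $\tilde X$ of $X$, and form $\tilde U$ with the same $\zeta$. We have $E(z_i'\tilde z_i)^2\le Cm$. Under the normal prior, and therefore under $\nu$, the pair $(U,\tilde U)$ converges to two independent $N(0,V)$ vectors. Computing the first two moments of the conditional characteristic function shows that
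$$\text{the law of $U$ given $\zeta$ converges in probability to }N(0,V).\tag{13}$$
Since $X$ is independent of $(\zeta,T)$, the vector $U$ is asymptotically independent of $\Pi$.

Pass to a subsequence on which $\Pi$ converges in law and, in case (i), $g$ converges. In any joint limit of $(\Pi,\bar U,\xi,d(X))$, the vector $\xi$ is independent of the other three components. Dividing conditional characteristic functions in (12) shows that in this limit
$$\bar U\mid\Pi\sim N(0,V-\Pi).\tag{14}$$
In particular, the limit law of $(\Pi,\bar U)$ does not depend on $t$. The Bayes regret is
$$E\int\big(G^+1_{\{d=2\}}+G^-1_{\{d=1\}}\big)\,dx.$$
Its integrand is nonnegative, so Fatou's lemma applies to these limits.

In case (i), on the hyperplane carrying $Q_{\sigma t}$,
$$\frac{G(X)}{\sigma\,l_2\,p(X;\theta_2^0)}=t+v'U+o_P(1).$$
Put $s^2=v'\Pi v$ and let $\xi_0$ be standard normal. Given $(\Pi,\bar U)$, either decision has limiting expected loss at least $E_{\xi_0}(s\xi_0-|t+v'\bar U|)^+$. The integral of this expression over $t$ is $s^2/2$. Thus the Bayes regret divided by $\gamma$ has lower limit at least $gEs^2/2$.

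With $t_i=m/(\gamma M_i)$ we have $s^2=\sum_iKt_i/(K+t_i)$, where $t_i=\infty$ is allowed. The function $Kt/(K+t)$ is increasing and subadditive, and $t_1+t_2\ge1-o_P(1)$. So $s^2\ge K/(K+1)$ in the limit. Letting $K\to\infty$ proves (5).

In case (ii), Lemma 3 gives $\psi_i(\zeta_i)\to V_{ii}/2$ in probability. Since $v'Vv=\Delta^2$, (13) and Le Cam's third lemma give $\nu(\mathcal N(\varepsilon))\to1$. The regret is bounded, so it suffices to bound its $\nu$-average.

The ratio $G(X)/p(X;\theta_1^0)$ converges to $A_1-A_2$, where $A_i=l_i\exp(U_i-V_{ii}/2)$. Either decision has conditional expected loss at least
$$\min(E_\xi A_1,E_\xi A_2)-E_\xi\min(A_1,A_2).$$
The $A_i/l_i$ are likelihood ratios of two normal shifts at squared distance $v'Vv$. Hence $E\min(A_1,A_2)=B(\Delta^2)$. Also $E_\xi A_i=l_i\exp\{\bar U_i-(V-\Pi)_{ii}/2\}$. By (14), the limiting regret is therefore at least
$$E\,B(\Delta^2-v'\Pi v)-B(\Delta^2).$$

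Now $(v'\Pi v)^{-1}=\min_{v'\omega=1}\omega'\Pi^{-1}\omega$ and $V^{-1}=\mathbf 1\mathbf 1'/(4K)+vv'/\Delta^2$. Take $\omega=(M_2,-M_1)'/(M_1+M_2)$, or $\omega=v/2$ if the sample is empty. In the limit this gives
$$\frac1{v'\Pi v}\le\frac1{4K}+\frac1{\Delta^2}+\frac1\gamma.$$
Since $B$ is continuous and decreasing, letting $K\to\infty$ proves (6).

It remains to show that the bounds are attained. By Lemma 2, every pair in $\mathcal U$ is within $O(\rho)$ of the centre in total variation, and its $L$ differs from that of the centre by $o_P(1)$. So b) holds on $\mathcal U$ with $c_0/2$. By the equicontinuity in Lemma 1, the values of $g$ on $\mathcal U$ differ by $o(1)$. Theorem 3, applied to arbitrary sequences of pairs in $\mathcal U$, gives equality in (5).

For (6), put
$$\Lambda=\ln\frac{p(X;\hat\theta_1)}{p(X;\hat\theta_2)}-\frac{\gamma_2-\gamma_1}2,$$
and allocate to $\Omega_1$ when $\Delta^2\Lambda/(\Delta^2+\gamma)>\ln(l_2/l_1)$. Along any pairs in $\mathcal N(\varepsilon_m)$ with $\varepsilon_m\to0$, we have $R_B\to B(\Delta^2)$, so b) holds. By (10), $\Lambda$ converges to $N(\pm\Delta^2/2,\Delta^2+\gamma)$ under the two populations. Our rule is the Bayes rule for this limiting pair, and its risk tends to $B(\Delta^4/(\Delta^2+\gamma))$. ∎

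*Proof of the Corollary.* For $\beta=0$, apply Theorem 3. Otherwise fix $\Delta$ and choose pairs in $\mathcal N(\varepsilon_m)$, with $\varepsilon_m\to0$ slowly. They exist by Theorem 4 and satisfy b). By (7), the leading term in (1) is equivalent to $g\gamma/2$. If $\beta=\infty$, it diverges while $ERR$ stays bounded.

Let $0<\beta<\infty$ and $\ell=\ln(l_1/l_2)$. By Lemma 1, $g$ converges to $l_1$ times the $N(\ell+\Delta^2/2,\Delta^2)$ density at zero. If $\ell=0$, this limit tends to infinity as $\Delta\to0$, while $ERR\le l_1+l_2$. If $\ell\ne0$, it tends to zero, while the integral in (4) stays bounded below because $L$ concentrates near $\ell$. In either case the equivalence fails for a sufficiently small fixed $\Delta$. ∎

These results answer the design question of [1] for log-concave families under R, when $m\to\infty$ and $m=o(n)$. Over all rules and all adaptive schemes with at most $n$ observations, the local minimax regret is asymptotically $2gm/n$, and equal separate samples attain it. Under DIS with $N_1+N_2=n$ it is asymptotically $gm/(2\pi_1\pi_2n)$, for every limiting quota ratio in $(0,\infty)$. The efficiency of DIS is therefore $4\pi_1\pi_2$ in every such family. The exact constant in (3), which lies between $1/4$ and $1/2$, is not determined here.

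**References**

[1] K. Dučinskas, An asymptotic expansion of the expected regret risk of classification under double inverse sampling scheme, *Liet. Mat. Rink.*, 37(I) (1997), 187–192.

[2] K. Dučinskas, Analysis of the risk regret for classification of gamma populations, *Informatica*, 9 (1998), 401–414.

[3] A. D. Deev, Representation of statistics of discriminant analysis and asymptotic expansions when space dimensions are comparable with sample size, *Soviet Math. Dokl.*, 11 (1970), 1547–1550.

[4] Š. Raudys and D. M. Young, Results in statistical discriminant analysis: a review of the former Soviet Union literature, *J. Multivariate Anal.*, 89 (2004), 1–35.

[5] L. D. Meshalkin and V. I. Serdobolskii, Classification errors in the case of multidimensional distributions, *Teor. Veroyatn. Primen.*, 23 (1978), 772–781.

[6] S. Portnoy, Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity, *Ann. Statist.*, 16 (1988), 356–366.

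[7] S. Bubeck and R. Eldan, The entropic barrier: exponential families, log-concave geometry, and self-concordance, *Math. Oper. Res.*, 44 (2019), 264–276.

[8] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.*, 23 (2013), 532–569.

[9] A. Laddha, Y. T. Lee and S. Vempala, Strong self-concordance and sampling, *Proc. 52nd STOC* (2020).

[10] R. Eldan and B. Klartag, Approximately Gaussian marginals and the hyperplane conjecture, *Contemp. Math.*, 545 (2011), 55–68.

[11] P. Diaconis and D. Freedman, Asymptotics of graphical projection pursuit, *Ann. Statist.*, 12 (1984), 793–815.

[12] S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*, AMS (2014).

[13] A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $R^n$, *Math. Res. Lett.*, 8 (2001), 233–248.

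[14] B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, *Ars Inveniendi Analytica* (2023), arXiv:2303.14938.

[15] Y. Chen and B. Klartag, Digesting the proof of the sharp thin-shell inequality, arXiv:2607.23307 (2026).

[16] C. Villani, *Optimal Transport: Old and New*, Springer (2009).

[17] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*, Wiley (1978).

**Summary.** Two populations from a log-concave exponential family of growing dimension $m$ are classified, with Bayes risk bounded away from its extreme values. For comparable quotas, the known leading term of the regret under double inverse sampling is valid for all such pairs exactly when $m$ is negligible relative to the quotas, and it is then locally minimax. Unequal separate samples improve the leading term by a fraction $O(1/m)$, and this order is attained. In proportional dimension, the minimax regret is found for pairs with a nearly normal log-likelihood ratio.
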